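# A Sharp Threshold in the Local Sample Size for Private Distributed Learning of Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Private distributed estimation is intended for sites that hold too little data to work alone. We determine how much each site must nevertheless hold in the single-index model (SIM). Each of $s$ machines has $n=\lfloor\theta d\rfloor$ records with $d$ Gaussian covariates and a privacy budget $\varepsilon$, and the link has generative exponent $k\ge3$. We prove a sharp transition at an explicit constant $\theta_*$ that does not depend on $\varepsilon$. It is the point at which a single machine, free of privacy constraints, begins to recover the index. For $\theta>\theta_*$, the minimax risk is of order $\min\{1,(s\varepsilon^2)^{-1}\}$, and one-shot aggregation attains it without knowing the link. For $\theta<\theta_*$, the number of machines required jumps from order $\varepsilon^{-2}$ to order $\varepsilon^{-2}d^{\lfloor k/2\rfloor}$ for one-shot protocols. For sequential protocols it jumps to $\varepsilon^{-2}d^{k/2-1}$, times $\log d$ exactly when $k$ is even. These orders are tight under concentrated differential privacy. For $k\ge4$, a polynomial jump persists under unrestricted interaction. No computational assumption is used.

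*Key words and phrases:* Differential privacy; Distributed learning; Generative exponent; Phase transition; Single-index model

## 1. Introduction

In the SIM, a response depends on $d$ covariates through one unknown direction and one unknown link function. For Gaussian covariates, the difficulty of finding the direction is measured by the generative exponent $k$ of the link (Damian et al., 2024). Order $d$ observations always suffice, but for $k\ge3$ statistical-query and low-degree algorithms need about $d^{k/2}$.

When the observations are stored on $s$ machines, a basic question is how small the local sample size $n$ may be. Shang and Cheng (2017) studied it for averaged smoothing splines. Wang, Zhang and Liang (in press) studied it for the SIM with fixed $d$, and showed that averaged local index estimators are asymptotically normal if $n\gg(sn)^{5/8}$. They also proposed a differentially private (DP) version, for which they proved approximate stationarity of the local loss. This leaves open when private machines can recover the index at all, and whether additional communication helps.

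The standard lower bounds for private distributed estimation control the Fisher information of each machine by a multiple of $n^2\varepsilon^2$. See Barnes et al. (2020) for $n=1$, Cai et al. (2024) for general $n$, and Auddy et al. (2026) for recent work on federated limits. For a $d$-dimensional parameter, this method gives the requirement $s\gtrsim d^2/(n\varepsilon)^2$, which varies smoothly with $n$.

Stronger obstructions are known in related settings. For $n=1$, private protocols are polynomially equivalent to statistical-query algorithms (Kasiviswanathan et al., 2011). Closest to our lower bounds, Dudeja and Hsu (2024) proved resource bounds of order $d^{\lceil(k+1)/2\rceil}$ through communication complexity. Their results cover tensor PCA and, with vanishing signal strength, certain generalized linear models, and leave a gap of $\sqrt d$ for odd $k$. To our knowledge, no earlier result identifies a critical local sample size for private learning of the SIM.

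### 1.1 Our contributions

- **A sharp threshold.** The critical local sample size is $\theta_*d$, with $\theta_*$ given by (2.3). At a fixed privacy level, an arbitrarily small relative change in $n$ can change the required number of machines from a constant to a power of $d$.
- **An optimal estimator above the threshold.** A one-shot, purely DP procedure attains the minimax rate among all interactive protocols for every $\theta>\theta_*$.
- **Exact orders below the threshold.** We determine the number of machines up to constants for one-shot and for sequential protocols. The upper bounds run in polynomial time, while the lower bounds allow unlimited computation and message length.

### 1.2 Organization

Section 2 defines the threshold and describes what one machine knows. Section 3 gives the main theorem and the algorithms, Section 4 gives the lower bounds, and Section 5 discusses limitations. All proofs are in the Appendix.

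### 1.3 Notation

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, $\mu$ its uniform probability measure, and $\nabla$ the gradient on $\mathbb S$. Let $\gamma=\mathcal N(0,\mathbf I_d)$, and let $h_j$ be the orthonormal Hermite polynomials. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and $\|\cdot\|_{\rm op}$ is the operator norm. Mutual information is denoted by $I(\cdot\,;\cdot)$. For a discrete observation $M$, the trace of the Fisher information is $\mathcal I(\alpha)=E_\alpha\|\nabla\log P_\alpha(M)\|^2$.

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the model and on $\theta$, but not on $d$, $s$, $\varepsilon$ or the protocol. All statements are for sufficiently large $d$.

## 2. The Single-Index Model on Distributed Data

### 2.1 Model and assumptions

Machine $j$ holds a sample $D_j$ of $n$ records. All $sn$ records are independent copies of $(X,Y)$, where
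$$
Y=f_0(\alpha^\top X)+\xi,\qquad \alpha\in\mathbb S. \tag{2.1}
$$
Put $Z=\alpha^\top X$ and $\zeta_j(y)=E\{h_j(Z)\mid Y=y\}$. The *generative exponent* is $k=\min\{j\ge1:E\zeta_j^2(Y)>0\}$. We assume the following throughout.

**(A1)** $X\sim\gamma$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$ fixed.

**(A2)** The link $f_0\in C^2(\mathbb R)$ is fixed and nonconstant, $|f_0|\le B$, and $f_0',f_0''$ are bounded.

**(A3)** $k\ge3$.

**(A4)** $n=\lfloor\theta d\rfloor$ for a fixed $\theta>0$, and $d^{-1/3}\le\varepsilon\le1$.

Damian et al. (2024) show that every value of $k$ occurs for smooth bounded links with Gaussian noise. For example, $f_0(z)=z^2e^{-z^2}$ has $k=4$. Remark 2 explains why (A3) is needed for a polynomial jump.

### 2.2 The critical ratio

Let $V,V'$ be independent standard normal variables, independent of $\xi$, and define
$$
J(q)=I\big(V;\ f_0(\sqrt q\,V+\sqrt{1-q}\,V')+\xi\big),\qquad 0\le q\le1, \tag{2.2}
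$$
$$
\theta_*=\inf_{0<q<1}\frac{-\log(1-q)-q}{2J(q)}. \tag{2.3}
$$
Then $0<\theta_*<\infty$; see Appendix A.1. This constant comes from the formula of Barbier et al. (2019) for the mutual information in a nonprivate, centralized generalized linear model.

### 2.3 Estimation on a single machine

Let $\varphi$ and $p$ be the densities of $\xi$ and $Y$. Let $P_0$ make $X$ and $Y$ independent, with the same marginals as in (2.1). The likelihood ratio of a sample at $\beta\in\mathbb S$ with respect to $P_0$ is
$$
L_\beta=\prod_i\ell(\beta^\top X_i,Y_i),\qquad \ell(t,y)=\varphi\{y-f_0(t)\}/p(y).
$$
We also need a version that does not involve $f_0$. Fix a sequence $f_1,f_2,\ldots$ that is dense, for uniform convergence on compact sets, in the continuous functions bounded by $B$. For a truncation level $R$, put
$$
\bar L_\beta=\sum_{m\ge1}2^{-m}\prod_{i:|Y_i|\le R}\varphi\{Y_i-f_m(\beta^\top X_i)\}. \tag{2.4}
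$$

**Theorem 1.** *Consider one sample of size $n$ or $n-1$.*

*(i) If $\theta<\theta_*$, then for every $\eta\in(0,1)$ there is $c>0$ such that, with $P_\alpha$-probability at least $1-e^{-cd}$,*
$$
\int_{|\alpha^\top\beta|>\eta}L_\beta\,d\mu(\beta)\le e^{-cd}. \tag{2.5}
$$

*(ii) If $\theta>\theta_*$ and $R$ is a sufficiently large constant, then there are $\eta,c_0>0$ such that, with $P_\alpha$-probability tending to one,*
$$
\int_{|\alpha^\top\beta|\le\eta}\bar L_\beta\,d\mu(\beta)\le e^{-c_0d}\int\bar L_\beta\,d\mu(\beta). \tag{2.6}
$$

Thus the local posterior is nearly orthogonal to $\alpha$ below $\theta_*$ and correlated with it above $\theta_*$. The location of this nonprivate transition is due to Barbier et al. (2019). We derive the exponential margins from their formula, and these margins are what allow us to pass to private protocols.

## 3. Estimation under Differential Privacy

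### 3.1 Private protocols

Two datasets are adjacent if they differ in one record.

**Definition 1** (Dwork et al., 2006; Bun and Steinke, 2016). A mechanism $Q$ is $(\varepsilon,\delta)$-DP if $Q(A\mid D)\le e^\varepsilon Q(A\mid D')+\delta$ for all events $A$ and adjacent $D,D'$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if, for all $a>1$ and adjacent $D,D'$, the Rényi divergence of order $a$ between $Q(\cdot\mid D)$ and $Q(\cdot\mid D')$ is at most $a\rho$.

We call a mechanism *private* if it is $(\varepsilon^2/2)$-zCDP. This includes all $(\varepsilon,0)$-DP mechanisms. It also includes adding Gaussian noise with standard deviation $\Delta/\varepsilon$ to a statistic of Euclidean sensitivity $\Delta$.

**Definition 2.** Messages are public finite strings of unrestricted length. The machines may use a public random seed and their own independent randomness.

- In a *one-shot* protocol, each machine sends one message, a private function of its data.
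- In a *sequential* protocol, the machines speak once each, in order. Each uses a private mechanism that may depend on the earlier messages.
- In an *interactive* protocol, there is any finite number of rounds and machines may speak repeatedly. The whole transcript must be private.

Privacy is required for every value of the seed.

The classes are nested. The server computes $\hat\alpha\in\mathbb S$ from the transcript and the seed. For each class $\bullet\in\{\mathrm{one},\mathrm{seq},\mathrm{int}\}$, define
$$
\mathcal R_\bullet(s)=\inf\ \sup_{\alpha\in\mathbb S}E_\alpha\{1-(\hat\alpha^\top\alpha)^2\},\qquad s_\bullet=\min\{s:\mathcal R_\bullet(s)\le1/2\}.
$$
The infimum is over protocols in the class and estimators, and these may depend on $f_0$.

### 3.2 The sharp threshold

**Theorem 2.** *Suppose that (A1)–(A4) hold.*

*(i) If $\theta>\theta_*$, then for all three classes and all $s\ge1$,*
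$$
\mathcal R_\bullet(s)\asymp\min\{1,(s\varepsilon^2)^{-1}\},\qquad s_\bullet\asymp\varepsilon^{-2}.
$$

*(ii) If $\theta<\theta_*$, then*
$$
s_{\rm one}\asymp\frac{d^{\lfloor k/2\rfloor}}{\varepsilon^2},\qquad
s_{\rm seq}\asymp\frac{d^{k/2-1}}{\varepsilon^2}\times\begin{cases}1,&k\text{ odd},\\ \log d,&k\text{ even},\end{cases}\qquad
s_{\rm int}\gtrsim\frac{d^{\lfloor k/2\rfloor-1}}{\varepsilon^2}.
$$
*In each class, the minimax risk tends to one if $s$ is of smaller order than the stated bound.*

Theorem 2 follows from Theorems 3–5. For an illustration, fix $\varepsilon$ and take $f_0(z)=z^2e^{-z^2}$. With $1.01\,\theta_*d$ records per machine, a bounded number of machines suffices. With $0.99\,\theta_*d$ records per machine, one-shot aggregation needs order $d^2$ machines, and every interactive protocol needs at least order $d$. If those machines pooled their data in pairs, a bounded number would suffice again. Separations between distributed and central privacy for few parties go back to McGregor et al. (2010). Here the separation appears at an exact sample size.

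**Remark 1.** The lower bounds also hold under $(\varepsilon,\delta)$-DP with $\delta\le d^{-k/2-2}$, and the upper bound in (i) uses $(\varepsilon,0)$-DP. The threshold is therefore the same under these definitions. For $\delta>0$, the upper bounds in (ii) hold with an extra factor $\log(1/\delta)$, by the usual calibration of Gaussian noise.

### 3.3 Private algorithms

Above the threshold, each machine samples from a small power of the Laplace transform of its posterior. This is an exponential mechanism (McSherry and Talwar, 2007). Taking the power after integrating over $\beta$ preserves the margin in (2.6).

Replacing one record multiplies every $\bar L_\beta$ by a factor in $[e^{-\Delta},e^\Delta]$, where $\Delta\ge1$ depends only on $R,B,\sigma$.

**Algorithm 1: One-shot estimation above the threshold**

*Input:* constants $R$ and $w$, and $\varepsilon'=\varepsilon/(2\Delta)$.

1. Machine $j$ forms $F(u)=\int\bar L_\beta\exp(wd\,u^\top\beta)\,d\mu(\beta)$ from $D_j$.
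2. It draws $u\in\mathbb R^d$ with density proportional to $F(u)^{\varepsilon'}e^{-d\|u\|^2/2}$.
3. It sends $U_j=u/\|u\|$, rounded to Euclidean accuracy $1/(sd)$.

*Output:* a leading unit eigenvector of $s^{-1}\sum_jU_jU_j^\top$.

**Theorem 3.** *Algorithm 1 is $(\varepsilon,0)$-DP. If $\theta>\theta_*$, $R$ is a sufficiently large constant and $w>0$ is a sufficiently small constant, then its risk is at most $C/(s\varepsilon^2)$.*

Apart from the choice of $R$ and $w$, the algorithm uses only $B$ and $\sigma$. Not knowing the link therefore does not move the threshold.

Below the threshold we use a power iteration with a radial weight. It is a bounded variant of the partial-trace method of Damian et al. (2024); Joshi et al. (2025) explain the role of the radius in such methods. It has three ingredients.

- A bounded function $T$ with $\operatorname{Cov}\{T(Y),Z^k\}\ne0$. For any link, $T(y)=\cos(ay+a')$ works for almost every $(a,a')$, because the Fourier transform of $p\zeta_k$ is analytic and not identically zero.
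- A smooth compactly supported $\varrho$ with $(-1)^jE\varrho^{(j)}(\sqrt2Z)>0$ for $0\le j\le k$. One may take $e^{-t}$ times a wide smooth cutoff.
- The function $\chi=\cos$ for odd $k$, and $\chi=\sin$ for even $k$.

For $v\in\mathbb S$ and a small constant $w$, put
$$
G_v(x)=\varrho\Big(\frac{\|x\|^2-d}{\sqrt d}\Big)\chi(wv^\top x)\,x,\qquad V_v=T(Y)\{G_v(X)-EG_v(X)\}.
$$
The expectation is known by (A1), and $\|V_v\|\le C_2\sqrt d$ for every possible record.

**Algorithm 2: Sequential estimation below the threshold**

*Input:* batch sizes $s_1,\ldots,s_{t_*}$ and a public vector $v_0\sim\mu$.

For $t=1,\ldots,t_*$:

1. Each of $s_t$ new machines averages $V_{v_{t-1}}$ over its records, adds $\mathcal N\{0,4C_2^2d(n\varepsilon)^{-2}\mathbf I_d\}$ noise, and sends the result rounded to accuracy $d^{-k}$.
2. The server normalizes the average of these messages to obtain $v_t$.

*Output:* $v_{t_*}$. The one-shot version takes $t_*=1$ and returns the normalized projection of $v_1$ onto $v_0^\perp$.

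**Theorem 4.** *Algorithm 2 is private. For every $\theta>0$, suitable batch sizes give risk at most $1/2$ with $O(\varepsilon^{-2}d^{k/2-1})$ machines for odd $k$, and $O(\varepsilon^{-2}d^{k/2-1}\log d)$ machines for even $k$. The one-shot version does so with $O(\varepsilon^{-2}d^{\lfloor k/2\rfloor})$ machines.*

**Remark 2.** For $k\le2$, the same proof shows that $O(\varepsilon^{-2}\log d)$ machines suffice for every $\theta>0$. Hence sequential protocols exhibit a polynomial jump if and only if $k\ge3$.

## 4. Lower Bounds

A machine could use most of its records to choose an informative question about another record. The next lemma shows that, for every $\theta<\theta_*$, this succeeds only on a very small set of directions. Put $K_0=\sqrt d$ for odd $k$ and $K_0=1$ for even $k$.

**Lemma 1.** *Let $Q$ be a mechanism on $n$ records that is private, or $(\varepsilon,\delta)$-DP with $\delta\le d^{-k/2-2}$. There is a $C^1$ function $H:\mathbb S\to[d^{-k/2},C]$ with the following properties.*

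*(i) The output of $Q$ satisfies $\mathcal I(\alpha)\le Cd^2\varepsilon^2H(\alpha)$ for all $\alpha$.*

*(ii) $\|\nabla\log H\|\le Cd^{0.6}$.*

*(iii) If $\theta<\theta_*$ and $1\le K\le\sqrt d$, then every probability measure $\pi\le e^K\mu$ satisfies*
$$
\int H\,d\pi\le C_1d^{-k/2}(K_0+K).
$$

In a sequential protocol, earlier messages may reveal where this small set should be placed. Recursions for such accumulating information appear in Simchowitz et al. (2017) and Rajaraman et al. (2024). We control it by stopping the protocol at a random time whose law depends smoothly on $\alpha$.

**Theorem 5.** *Use either privacy definition in Lemma 1. Let $\alpha\sim\mu$, $x=s\varepsilon^2$ and $\mathcal A=E(\hat\alpha^\top\alpha)^2$.*

*(i) For every $\theta$, every interactive protocol satisfies $\mathcal A\le d^{-1}+C\{x(1-\mathcal A)\}^{1/2}$. In particular, $1-\mathcal A\ge c\min(1,x^{-1})$, and $\mathcal A\ge1/2$ requires $x\ge c$.*

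*If $\theta<\theta_*$, the following also hold.*

*(ii) Every one-shot protocol satisfies $\mathcal A\le d^{-1}+C(xd^{-\lfloor k/2\rfloor})^{1/2}$.*

*(iii) Every interactive protocol satisfies $\mathcal A\le d^{-1}+C(xd^{1-\lfloor k/2\rfloor})^{1/2}$.*

*(iv) Every sequential protocol with $s\le d^k$ satisfies*
$$
\mathcal A\le o(1)+\begin{cases}2\{\exp(Cxd^{1-k/2})-1\},&k\text{ odd},\\ 2d^{-1/4}\exp(Cxd^{1-k/2}),&k\text{ even}.\end{cases}
$$

For fixed $\varepsilon$, part (iv) requires a total sample size of at least order $d^{k/2}$. This is the conjectured requirement for polynomial-time estimation from pooled data. For private sequential protocols below $\theta_*$, it holds with unlimited computation.

## 5. Discussion

For links with $k\ge3$ and a fixed privacy level, a bounded number of sequential private machines can learn the index when one machine could already begin to learn it alone. Below that point, their number must grow polynomially with the dimension.

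Our results concern Gaussian covariates of growing dimension with no initial knowledge of the index, so they do not alter the fixed-dimensional exponents of Wang, Zhang and Liang. Condition (B2) of that paper, if imposed uniformly in $d$, would supply a known direction correlated with the index and remove the search problem studied here.

Some questions remain open. For fully interactive protocols, our bounds differ by $\log d$ for even $k$ and by $\sqrt d$ for odd $k$. In particular, for $k=3$ we prove the jump only for one-shot and sequential protocols. We do not treat $\theta=\theta_*$. Finally, Algorithm 1 is not computationally efficient, and the results of Damian et al. (2024) suggest that no procedure with its sample size is.

## Appendix: Proofs

### A.1 Preliminaries

By (A1) and (A2), there is a function $b(y)=Ce^{C|y|}$ such that
$$
b(y)^{-1}\le\ell(t,y)\le b(y),\qquad|\partial_t\ell(t,y)|+|\partial_t^2\ell(t,y)|\le b(y). \tag{A.1}
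$$
All moments of $b(Y)$ are finite. We have $\ell(t,y)=1+\sum_{j\ge k}\zeta_j(y)h_j(t)$. Hence, with $\omega=\alpha^\top\beta$,
$$
\kappa(\omega):=E_0\{\ell(\alpha^\top X,Y)\ell(\beta^\top X,Y)\}=1+\sum_{j\ge k}\omega^jE\zeta_j^2(Y)\le1+C|\omega|^k. \tag{A.2}
$$
Bounding mutual information by $\chi^2$-information gives $J(q)\le\kappa(q)-1\le Cq^k$, so $\theta_*>0$. In the model (2.2), $E\{h_k(V)\zeta_k(Y)\}=q^{k/2}E\zeta_k^2(Y)$. Thus $J(q)>0$ for $q>0$, and $\theta_*<\infty$.

We use Gaussian hypercontractivity in two forms (O'Donnell, 2014, Chapter 11). A polynomial $P$ of degree $j$ satisfies $\|P\|_{L^q}^2\le(q-1)^j\|P\|_{L^2}^2$ for $q\ge2$. Standard Gaussian vectors $G,G'$ with correlation $u$ satisfy $E\{g(G)g(G')\}\le\|g\|_{L^{1+|u|}}^2$.

We also use the Poincaré and logarithmic Sobolev inequalities on the sphere (Bakry et al., 2014). They state that $\operatorname{Var}_\mu(g)$ and $\operatorname{Ent}_\mu(g^2)$ are both at most $Cd^{-1}\int\|\nabla g\|^2d\mu$.

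For a finite measure $\nu$ on $\mathbb S$, define $\Lambda_r(\nu)=\|\int(\alpha\alpha^\top)^{\otimes r}d\nu\|_{\rm op}$.

**Lemma 2.** *Let $\pi\le e^K\mu$ be a probability measure, with $1\le K\le\sqrt d$.*

*(i) $\iint\exp\{c_1d(\alpha^\top\beta)^2\}\,d\pi\,d\pi\le C$ for absolute constants $c_1,C$.*

*(ii) $\Lambda_r(\pi)\le C_rd^{-r/2}$ for even $r$, and $\Lambda_r(\pi)\le C_rKd^{-(r+1)/2}$ for odd $r$.*

Part (i) is in the spirit of the correlation inequalities of Chakrabarti and Regev (2012).

*Proof.* Let $g=d\pi/d\mu$, extended to be constant on rays.

(i) For $|u|<1$, hypercontractivity gives $E\{g(G)g(G')\}\le e^{2K|u|}$. The log-density of $(G,G')$ with respect to $\gamma\otimes\gamma$ is at least
$$
\frac{2u\,x^\top x'-u^2(\|x\|^2+\|x'\|^2)}{2(1-u^2)}.
$$
Apply Jensen's inequality to the two radii. With $t=u/(1-u^2)$, which ranges over $\mathbb R$, we get
$$
\iint\exp\{t(E\|G\|)^2\alpha^\top\beta\}\,d\pi\,d\pi\le e^{2K|t|+dt^2}\le e^{1+2dt^2}.
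$$
Since $(E\|G\|)^2\ge d-1$, the Chernoff bound shows that $\sqrt d\,\alpha^\top\beta$ has sub-Gaussian tails with absolute constants.

(ii) For a symmetric tensor $A$ of order $r$ and unit norm, put $P(x)=\langle A,x^{\otimes r}\rangle$. We have $E\|G\|^{2r}\ge d^r$ and $\|g\|_{L^{1+1/K}}\le e$. Hölder's inequality gives
$$
\int P^2d\pi\le d^{-r}E\{g(G)P^2(G)\}\le e\,d^{-r}\|P\|_{L^{2K+2}}^2.
$$
The Hermite component of $P$ of degree $r-2a$ has as coefficient a multiple of the $a$-fold partial trace of $A$. Its squared $L^2$ norm is therefore at most $C_rd^a$. Hypercontractivity bounds the last display by $C_rd^{-r/2}\sum_{a\le r/2}(K/\sqrt d)^{r-2a}$, which proves (ii). ∎

### A.2 Proof of Theorem 1

Write $\mathcal Z(A)=\int_AL_\beta\,d\mu(\beta)$ and $\mathcal Z=\mathcal Z(\mathbb S)$. The proof uses only $n/d\to\theta$. Define
$$
\Phi(\theta)=\sup_{0\le q<1}\big[\theta J(q)+\{q+\log(1-q)\}/2\big].
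$$
By (2.3), $\Phi(\theta)=0$ for $\theta\le\theta_*$ and $\Phi(\theta)>0$ for $\theta>\theta_*$.

*Step 1: the limit of $\log\mathcal Z$.* We use Theorem 1 of Barbier et al. (2019), specialized to a Gaussian prior, a bounded continuous link and Gaussian noise. It states that if $\alpha$ in (2.1) is replaced by $g\sim\mathcal N(0,\mathbf I_d/d)$ and $n/d\to\theta$, then
$$
d^{-1}I(g;D)\to\theta J(1)-\Phi(\theta).
$$

To pass to the sphere, write $g=r\alpha$ with $r=\|g\|$. Then $I(g;D)=I(r;D)+I(\alpha;D\mid r)$, and
$$
I(r;D)\le I(r;D\mid\alpha)\le CnE(r-1)^2=O(1).
$$
Let $\mathbf X$ be the design matrix and $\boldsymbol\xi$ the noise vector. For fixed $r$, the information about $\alpha$ equals
$$
-E\log\int\exp\Big[-\frac{\|\boldsymbol\xi+f_0(r\mathbf X\alpha)-f_0(r\mathbf X\beta)\|^2-\|\boldsymbol\xi\|^2}{2\sigma^2}\Big]d\mu(\beta).
$$
This is Lipschitz in $r$ with constant $CE\{(\|\boldsymbol\xi\|+\sqrt n)\|\mathbf X\|_{\rm op}\}=O(d)$. At $r=1$ it equals $nJ(1)-E_\alpha\log\mathcal Z$. Since $E|r-1|\to0$,
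$$
d^{-1}E_\alpha\log\mathcal Z\to\Phi(\theta). \tag{A.3}
$$

By (A.1), replacing record $i$ changes $\log\mathcal Z(A)$ by at most $C(1+|Y_i|+|Y_i'|)$. The associated Doob martingale has conditionally sub-Gaussian increments. Thus, for every fixed set $A$ of positive measure,
$$
P_\alpha\{|\log\mathcal Z(A)-E_\alpha\log\mathcal Z(A)|>td\}\le2e^{-ct^2d}. \tag{A.4}
$$

*Step 2: proof of (i).* We test candidate directions on a few extra records. Ding et al. (2025) use a related validation argument for block models. Define the bounded function
$$
\psi(t,y)=p(y)\big[\ell(t,y)-1+(-1)^k\{\ell(-t,y)-1\}\big].
$$
Then $E_0\psi(\beta^\top X,Y)=0$, and
$$
E_\alpha\psi(\beta^\top X,Y)=2\sum_{j\ge k,\ j-k\text{ even}}\omega^jE\{p(Y)\zeta_j^2(Y)\}.
$$
Let $A$ be either $\{\beta:\omega>\eta\}$ or $\{\beta:\omega<-\eta\}$. On $A$, this mean has constant sign and is bounded away from zero. For a small constant $\lambda$ of that sign, $E_\alpha\log\{1+\lambda\psi(\beta^\top X,Y)\}\ge c$ on $A$.

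Fix $\theta'\in(\theta,\theta_*)$, extend the sample to $n'=\lfloor\theta'd\rfloor$ records, and let $\mathcal Z'$ be its integrated likelihood ratio. With $L_\beta$ still based on the first $n$ records, put
$$
\mathcal E=\int L_\beta\prod_{n<i\le n'}\{1+\lambda\psi(\beta^\top X_i,Y_i)\}\,d\mu(\beta).
$$
Both $\mathcal E$ and $\mathcal Z'$ are rotation invariant. Averaging over $\alpha$ therefore gives $E_\alpha(\mathcal E/\mathcal Z')=E_0\mathcal E=1$. Two applications of Jensen's inequality and (A.3) yield
$$
E_\alpha\log\mathcal Z(A)+c(n'-n)\le E_\alpha\log\mathcal E\le E_\alpha\log\mathcal Z'=o(d).
$$
Hence $E_\alpha\log\mathcal Z(A)\le-c'd$ for both choices of $A$, and (A.4) proves (i).

*Step 3: proof of (ii).* Write $\Phi=\Phi(\theta)>0$, and define
$$
\ell_m(t,y)=\frac{\varphi\{y-f_m(t)\}}{p(y)},\qquad L^*_\beta=\sum_m2^{-m}\prod_i\ell_m(\beta^\top X_i,Y_i).
$$
We may assume that $b^{-1}\le\ell_m\le b$ for all $m$. Each of the next three bounds holds with probability tending to one.

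First, $E_0\ell_m=1$, so the expansion used in (A.2) gives $E_\alpha\ell_m(\beta^\top X,Y)\le1+C|\omega|^k$, uniformly in $m$. For small $\eta$, Markov's inequality gives $\int_{|\omega|\le\eta}L^*_\beta\,d\mu\le e^{\Phi d/5}$.

Second, for any $a>0$ some $f_m$ satisfies $|f_m(t)-f_0(t)|\le a(1+|t|)$ for all $t$. The corresponding log-likelihoods differ by at most
$$
Ca(\sqrt n+\|\mathbf Y\|)(\sqrt n+\|\mathbf X\|_{\rm op})\le C'ad,
$$
uniformly in $\beta$. Taking $a$ small and using (A.3) and (A.4), we get $\int L^*_\beta\,d\mu\ge e^{4\Phi d/5}$.

Third, $\bar L_\beta/\prod_{|Y_i|\le R}p(Y_i)$ agrees with $L^*_\beta$ within a factor $\prod_{|Y_i|>R}b(Y_i)$. For large $R$, the law of large numbers bounds this factor by $e^{\Phi d/10}$.

Together these give (2.6) with $c_0=2\Phi/5$. ∎

### A.3 Proof of Theorem 3

Replacing a record changes $F^{\varepsilon'}$ and its normalizing constant by factors of at most $e^{\varepsilon/2}$ each. This proves privacy.

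*Step 1: one message.* Condition on a sample satisfying (2.6), and let $w\le\min(c_0/12,1/4)$. Let $G\sim\mathcal N(0,\mathbf I_d/d)$. The function $\log F$ is convex and $wd$-Lipschitz. Hence $EF(G)^{\varepsilon'}\ge F(0)^{\varepsilon'}$, and the density of $u$ relative to the law of $G$ is at most $e^{wd\|u\|}$. The Cauchy–Schwarz inequality and Gaussian concentration give
$$
P(\|u\|>3)\le e^{(w+w^2-1)d}\to0.
$$

Split $F=F_++F_-+F_\circ$ according to whether $\omega>\eta$, $\omega<-\eta$ or $|\omega|\le\eta$. For $\|u\|\le3$, (2.6) gives $F_\circ\le e^{(6w-c_0)d}F\le F/2$. On this ball, therefore, $F^{\varepsilon'}\le2(F_+^{\varepsilon'}+F_-^{\varepsilon'})$.

Let $P_\pm$ be the law of $u$ with $F_\pm$ in place of $F$. Because $F\ge F_\pm$ everywhere,
$$
P(\|u\|\le3,\ |\alpha^\top u|\le t)\le2P_+(\alpha^\top u\le t)+2P_-(\alpha^\top u\ge-t).
$$
The derivative of $\log F_+$ in direction $\alpha$ is at least $wd\eta$. Under $P_+$, given the component of $u$ orthogonal to $\alpha$, the variable $\alpha^\top u$ thus has a nondecreasing density ratio with respect to $\mathcal N(\varepsilon'w\eta,1/d)$. It stochastically dominates that law. The symmetric statement holds for $P_-$.

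For $t=\varepsilon'w\eta/2$, the last display is at most $4e^{-dt^2/2}$, which tends to zero by (A4). Averaging over the sample, the unrounded message satisfies
$$
a:=E(\alpha^\top U_j)^2\ge c\varepsilon^2.
$$

*Step 2: aggregation.* The law of $U_j$ is invariant under orthogonal maps that fix $\alpha$. Hence
$$
EU_jU_j^\top=a\,\alpha\alpha^\top+\frac{1-a}{d-1}(\mathbf I_d-\alpha\alpha^\top),
$$
which has spectral gap at least $a/2$.

Decompose the error of the sample second-moment matrix along $\alpha$ and $\alpha^\perp$. The scalar block and the off-diagonal block each have mean square at most $a/s$. The component of $U_j$ in $\alpha^\perp$ is spherically symmetric with norm at most one, so it is sub-Gaussian with variance proxy $C/d$. By the standard covariance bound (Vershynin, 2018, Section 4.6), the remaining block has mean squared operator norm at most $C\{(sd)^{-1}+s^{-2}\}$. Rounding adds at most $3/(sd)$ to the norm.

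The Davis–Kahan theorem now bounds the risk by $Ca^{-2}\{a/s+(sd)^{-1}+s^{-2}\}$. This is at most $C/(sa)$ when $sa\ge1$. For $sa<1$ the claim is trivial. ∎

### A.4 Proof of Theorem 4

Each local average has sensitivity at most $2C_2\sqrt d/n$, which proves privacy. Let $\iota=0$ for odd $k$ and $\iota=1$ for even $k$. Put
$$
r=(k-1-\iota)/2,\qquad\Theta(a)=a^\iota(d^{-1/2}+a^2)^r.
$$

*Step 1: the mean.* Let $\omega=v^\top\alpha\ne0$. We show that, for a small constant $w$, $EV_v=A\alpha+A_\perp$, where $A_\perp$ is parallel to $v-\omega\alpha$ and
$$
|A|\ge c\,\Theta(|\omega|),\qquad\frac{\|A_\perp\|}{|A|}\le\frac1{20}+\frac{C}{\sqrt d\,|\omega|}. \tag{A.5}
$$
Centering $T$ does not change $EV_v$. We may thus assume that $E\{T(Y)Z^j\}=0$ for $0\le j<k$.

Write $X=Z\alpha+X_\perp$, $\Xi=(\|X_\perp\|^2-d)/\sqrt d$, $\vartheta=wv^\top X_\perp$ and $\nu=w\omega$. The identity $\chi(\vartheta+z)=\chi(z)\cos\vartheta+\chi'(z)\sin\vartheta$ and the symmetry of $X_\perp$ give
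$$
A=E\{T(Y)Z\,\Psi_1(Z^2/\sqrt d)\chi(\nu Z)\},\qquad A_\perp=E\{T(Y)\Psi_2(Z^2/\sqrt d)\chi'(\nu Z)\}.
$$
Here $\Psi_1(t)=E\{\varrho(\Xi+t)\cos\vartheta\}$ and $\Psi_2(t)=E\{\varrho(\Xi+t)X_\perp\sin\vartheta\}$. Their derivatives of each fixed order are uniformly bounded, and $\Psi_2$ is parallel to $v-\omega\alpha$. Since $\Xi$ converges in law to $\mathcal N(0,2)$, we have $(-1)^j\Psi_1^{(j)}(0)\ge c$ for $j\le k$ and small $w$.

Write $\chi(z)=z^\iota\tilde\chi(z^2)$. The derivatives of $\tilde\chi$ are bounded on $[0,\infty)$, and $(-1)^j\tilde\chi^{(j)}(0)>0$. Put $g(t)=\Psi_1(t/\sqrt d)\tilde\chi(\nu^2t)$ and $\lambda=d^{-1/2}+\nu^2$. All terms in the Leibniz formula for $g^{(r)}(0)$ have the same sign, so $|g^{(r)}(0)|\ge c\lambda^r$. Also $|g^{(r+1)}|\le C\lambda^{r+1}$ on $[0,\infty)$. Taylor's theorem gives
$$
A=\nu^\iota E\{T(Y)Z^{1+\iota}g(Z^2)\}=\nu^\iota\Big[\frac{g^{(r)}(0)}{r!}E\{T(Y)Z^k\}+O(\lambda^{r+1})\Big].
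$$
Thus $|A|\ge c|\nu|^\iota\lambda^r$ for small $w$.

The $k$th derivative of $z\mapsto\Psi_2(z^2/\sqrt d)\chi'(\nu z)$ has norm at most $C\lambda^{k/2}(1+|z|)^k$, so $\|A_\perp\|\le C\lambda^{k/2}$. These constants do not depend on $w$. The ratio $\|A_\perp\|/|A|$ is at most $C\lambda^{1/2}$ for odd $k$ and $C\lambda/|\nu|$ for even $k$. Fixing $w$ small proves (A.5).

*Step 2: the iteration.* Let $a_t=2^{t-t_*-1}$, where $t_*=O(\log d)$ is the least integer for which $a_0\le0.01/\sqrt d$. Then $|v_0^\top\alpha|\ge a_0$ with probability at least $0.99$. For a large constant $C_3$, take
$$
s_t=\lceil C_3\varepsilon^{-2}a_t^2/\Theta(a_t)^2\rceil.
$$
Suppose that $|v_{t-1}^\top\alpha|\ge a_{t-1}$. By (A.5), $|A|\ge c\Theta(a_t)$ and $\|A_\perp\|\le|A|/(16a_t)$.

The average message is $A\alpha+A_\perp+\mathbf e$. Apart from a rounding error that is $o(|A|)$, the vector $\mathbf e$ is centered and sub-Gaussian with variance proxy $C/(s_td\varepsilon^2)$. A net argument and Chebyshev's inequality give
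$$
\|\mathbf e\|\le|A|/(16a_t),\qquad|\alpha^\top\mathbf e|\le|A|/2,
$$
except with probability $e^{-d}+C/(C_3da_t^2)$. On this event, the tangent of the angle between $v_t$ and the line through $\alpha$ is at most $1/(4a_t)$. In particular, $|v_t^\top\alpha|\ge a_t$.

The failure probabilities sum to less than $0.05$ for large $C_3$. The final tangent is at most $1/2$, so the risk is below $1/2$.

It remains to sum
$$
a_t^2/\Theta(a_t)^2=a_t^{2-2\iota}(d^{-1/2}+a_t^2)^{-(k-1-\iota)}.
$$
For even $k$, each term is at most $d^{k/2-1}$. For odd $k\ge3$, the terms decrease geometrically on both sides of $a_t\asymp d^{-1/4}$, and their sum is $O(d^{k/2-1})$.

*Step 3: one shot.* Take $s_1=\lceil C_3\varepsilon^{-2}\Theta(a_0)^{-2}\rceil\asymp\varepsilon^{-2}d^{\lfloor k/2\rfloor}$. With probability at least $0.95$, we have $a_0\le|\omega|\le10/\sqrt d$ and $\|\mathbf e\|\le|A|/4$. The projection of $A_\perp$ onto $v_0^\perp$ has norm $|\omega|\,\|A_\perp\|$, which is $o(|A|)$ by (A.5). The projected average is therefore within $|A|/2$ of $A\alpha$. The squared sine of the angle is then at most $1/4$, and the risk is below $1/2$. ∎

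### A.5 Proof of Lemma 1

*Step 1: proof of (i).* Let $M$ be the message, $S_i=\nabla\log\ell(\alpha^\top X_i,Y_i)$, and $D_{-i}$ the sample without record $i$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathcal I(\alpha)=E_\alpha\Big\|\sum_iE_\alpha(S_i\mid M)\Big\|^2\le n\sum_iE_\alpha\|E_\alpha(S_i\mid M,D_{-i},Y_i)\|^2. \tag{A.6}
$$
Fix $D_{-i}$ and $Y_i=y$. Then $X_i$ has density $\ell(\alpha^\top x,y)$ with respect to $\gamma$. Let $q(m\mid x)$ be the probability of message $m$ when $X_i=x$, and put $\bar q(m)=\int q(m\mid x)\,d\gamma$. We can write $q(m\mid x)/\bar q(m)-1=g_m(x)+r_m(x)$, where
$$
\sum_m\bar q(m)\int g_m^2\,d\gamma\le3\varepsilon^2,\qquad\sum_m\bar q(m)|r_m(x)|\le2\delta,\qquad\int|r_m|\,d\gamma\le2.
$$
Under zCDP, take $r_m=0$ and $\delta=0$, and use the Rényi bound of order two and convexity. Under $(\varepsilon,\delta)$-DP, let $1+g_m$ be the ratio clipped to $[e^{-\varepsilon},e^\varepsilon]$.

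We have $\int\nabla\ell(\alpha^\top x,y)\,d\gamma=0$ and $\ell\ge1/b(y)$. So the conditional value of the $i$th expectation in (A.6) is at most
$$
b(y)\sum_m\bar q(m)\Big\|\int(g_m+r_m)(x)\,\nabla\ell(\alpha^\top x,y)\,d\gamma\Big\|^2.
$$
Since $\|\nabla\ell\|\le b(y)\|x\|$, the Cauchy–Schwarz inequality bounds the contribution of the $r_m$ by $Cb(y)^3\delta d$.

For $g_m$, there are symmetric Hermite coefficient tensors $A_{mj}$ with
$$
\int g_m(x)h_j(\alpha^\top x)\,d\gamma=\langle A_{mj},\alpha^{\otimes j}\rangle,\qquad\sum_j\|A_{mj}\|^2=\int g_m^2\,d\gamma.
$$
By (A.1), $\sum_jj^2\zeta_j(y)^2\le2b(y)^2$. Contracting a tensor with a unit vector does not increase its norm. With square brackets denoting contraction,
$$
\Big\|\int g_m\nabla\ell\,d\gamma\Big\|^2\le\Big(\sum_{j\ge k}j|\zeta_j(y)|\,\|A_{mj}[\alpha^{\otimes(j-1)}]\|\Big)^2\le2b(y)^2\sum_{j\ge k}\|A_{mj}[\alpha^{\otimes(k-1)}]\|^2.
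$$
The last sum is a positive semidefinite quadratic form in $\alpha^{\otimes(k-1)}$. Its matrix does not depend on $\alpha$ and has trace at most $\int g_m^2\,d\gamma$.

Now sum over $m$, integrate over $y$, whose law does not depend on $\alpha$, and average over $i$. Because $\delta d\le\varepsilon^2d^{-k/2}$, we obtain
$$
\mathcal I(\alpha)\le Cd^2\varepsilon^2\big[d^{-k/2}+E_\alpha\operatorname{tr}\{\Omega(D')(\alpha\alpha^\top)^{\otimes(k-1)}\}\big].
$$
Here $D'$ is a sample of size $n-1$, and $\Omega(D')\succeq0$ is a function of $D'$ alone with trace at most one. Define
$$
\Gamma_\alpha=\alpha\alpha^\top+\mathbf I_d/d,\qquad\mathcal G=\operatorname{tr}\{\Omega(D')\Gamma_\alpha^{\otimes(k-1)}\},\qquad H(\alpha)=d^{-k/2}+E_\alpha\mathcal G.
$$
Then $0\le\mathcal G\le2^k$, and (i) holds.

*Step 2: proof of (ii).* For a unit tangent vector $u$,
$$
\pm\partial_u\Gamma_\alpha=\pm(u\alpha^\top+\alpha u^\top)\preceq\sqrt d\,\Gamma_\alpha,
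$$
so $|\partial_u\mathcal G|\le k\sqrt d\,\mathcal G$. Also $\partial_uH=E_\alpha\partial_u\mathcal G+E_\alpha(\mathcal G\,u^\top S)$, where $S$ is the score of $D'$.

The variable $u^\top S$ is a sum of $n-1$ independent centered terms with bounded moments of every order. Rosenthal's inequality gives $E_\alpha(|u^\top S|1\{|u^\top S|>d^{0.6}\})=O(d^{-k})$. Thus $|\partial_uH|\le Cd^{0.6}E_\alpha\mathcal G+Cd^{-k}\le Cd^{0.6}H$.

*Step 3: proof of (iii).* We use a conditioned second moment, as is done for spiked tensors by Perry et al. (2020). Since $k\ge3$, (A.2) gives
$$
\kappa(\omega)^{n-1}-1\le Cd|\omega|^k\exp(C\eta d\omega^2)\quad\text{for }|\omega|\le\eta. \tag{A.7}
$$
Fix $\eta$ with $C\eta\le c_1/2$, where $c_1$ is from Lemma 2.

Let $\tilde L_\alpha$ be $L_\alpha(D')$ times the indicator of the event (2.5). By Theorem 1, $E_0\tilde L_\alpha\ge1-e^{-cd}$, and so
$$
E_0(\tilde L_\alpha-1)(\tilde L_\beta-1)\le E_0\tilde L_\alpha\tilde L_\beta-1+2e^{-cd}.
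$$
Integrating first over $\beta$ and using (2.5), we get
$$
\iint_{|\omega|>\eta}E_0\tilde L_\alpha\tilde L_\beta\,d\pi\,d\pi\le e^{K-cd}.
$$
For $|\omega|\le\eta$, use $E_0\tilde L_\alpha\tilde L_\beta\le\kappa(\omega)^{n-1}$, (A.7) and Lemma 2(i). For $0\le r\le k-1$, it follows that
$$
E_0\Big\|\int(\alpha\alpha^\top)^{\otimes r}(\tilde L_\alpha-1)\,d\pi\Big\|^2=\iint\omega^{2r}E_0(\tilde L_\alpha-1)(\tilde L_\beta-1)\,d\pi\,d\pi\le Cd^{1-r-k/2}.
$$

Expand $\Gamma_\alpha^{\otimes(k-1)}$ and use $\operatorname{tr}(\Omega A)\le\|A\|_{\rm op}$. This gives
$$
\int E_\alpha\mathcal G\,d\pi\le Ce^{-cd}+C\sum_{r=0}^{k-1}d^{-(k-1-r)}\big\{\Lambda_r(\pi)+d^{-r/2}d^{1/2-k/4}\big\}.
$$
By Lemma 2(ii), the terms with $r\le k-2$ are $O(d^{-k/2})$. The term with $r=k-1$ is $O(d^{-(k-1)/2})$ for odd $k$, and $O(Kd^{-k/2})$ for even $k\ge4$. This proves (iii). ∎

### A.6 Proof of Theorem 5

It suffices to prove the bounds for each value of the public seed, in which we include the server's randomness. Let $\bar{\mathcal I}=\int\mathcal I\,d\mu$ refer to the transcript $M$, and let $\omega=\hat\alpha^\top\alpha$.

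As a function of $\alpha$, $\omega^2/2$ has spherical Laplacian $1-d\omega^2$ and squared gradient $\omega^2(1-\omega^2)$. Integration by parts and the Cauchy–Schwarz inequality give the van Trees type bound
$$
d\mathcal A-1\le\{\bar{\mathcal I}(1-\mathcal A)\}^{1/2}. \tag{A.8}
$$

*Proof of (i) and (ii).* The probability of a transcript given the data is a product of one factor for each machine. Hence $D_1,\ldots,D_s$ are independent given $(M,\alpha)$. If $S^{(j)}$ is the score of $D_j$, the vectors $E_\alpha(S^{(j)}\mid M)$ are therefore orthogonal, and
$$
\mathcal I(\alpha)=\sum_jE_\alpha\|E_\alpha(S^{(j)}\mid M)\|^2.
$$
The $j$th term is the Fisher information of the mechanism $D_j\mapsto M$ in which the other samples are drawn from a law frozen at $P_\alpha$. Both privacy definitions are preserved by mixtures, so Lemma 1(i) gives $\bar{\mathcal I}\le Cd^2x$.

In a one-shot protocol, the mechanisms do not depend on $\alpha$. Lemma 1(iii) with $\pi=\mu$ and $K=1$ then gives $\bar{\mathcal I}\le Cxd^{2-\lfloor k/2\rfloor}$. Both claims follow from (A.8).

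*Proof of (iii).* We combine Lemma 1 with the reduction used by Dudeja and Hsu (2024). Fix two laws for a local sample. Let $\Pi_A$ be the law of the transcript when the machines in $A$ receive the second law and the others receive the first, independently. The inequality of Jayram (2009), in the form used by Braverman et al. (2016), states that
$$
\mathrm h^2(\Pi_{\{1,\ldots,s\}},\Pi_\emptyset)\le C\sum_j\mathrm h^2(\Pi_{\{j\}},\Pi_\emptyset),
$$
where $\mathrm h$ is the Hellinger distance and $C$ is absolute.

Take the first law to be $\int P_\beta^{\otimes n}d\mu(\beta)$ and the second to be $P_\alpha^{\otimes n}$. Let $Q_j$ map $D_j$ to the transcript, with the other samples drawn from the first law. This mechanism satisfies the privacy constraint and does not depend on $\alpha$. Convexity, the Poincaré inequality applied to the square root of each transcript probability, and Lemma 1 give
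$$
\int\mathrm h^2(\Pi_{\{j\}},\Pi_\emptyset)\,d\mu\le\iint\mathrm h^2(Q_jP_\alpha^{\otimes n},Q_jP_\beta^{\otimes n})\,d\mu\,d\mu\le C\varepsilon^2d^{1-\lfloor k/2\rfloor}.
$$
Under $\Pi_\emptyset$, the estimator is independent of $\alpha$ and $E\omega^2=1/d$. Bounding total variation by Hellinger distance proves (iii).

*Proof of (iv).* Let $H_t$ be the function in Lemma 1 for the mechanism of machine $t$. It depends on the earlier messages $M_{<t}$. Apply Lemma 1(iii) to $\mu$ conditioned on a superlevel set of $H_t$. For every history, this gives
$$
\mu\{H_t>C_1d^{-k/2}(K_0+K)\}\le e^{-K},\qquad1\le K\le\sqrt d. \tag{A.9}
$$

*Step 1: smooth stopping.* Put $\bar H=C_1d^{-k/2}(K_0+\sqrt d)$ and $\lambda=\log^2d$, and define
$$
\phi_t=\Big\{\frac{H_t(\alpha)}{e\bar H}\Big\}^\lambda,\qquad W_t=\Big(1+\sum_{u\le t}\phi_u\Big)^{-1},\qquad W_0=1.
$$
Let $U$ be an independent uniform variable on $(0,1)$. Let $\tau$ be the first $t\le s$ with $W_t<U$, and $\tau=\infty$ if there is none. Given $\alpha$ and all messages, the event $\tau>t$ has probability $W_t$. The event $\tau=t$ has probability $W_{t-1}-W_t=\phi_tW_{t-1}W_t$. Both depend only on $(\alpha,M_{<t})$. By Lemma 1(ii), their logarithms have gradients of norm at most $C\lambda d^{0.6}$.

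Let $O_t=M_{\le t}$ if $\tau>t$, and $O_t=(M_{<\tau},\text{stop})$ otherwise. Write $I_t=I(\alpha;O_t)$, with $I_0=0$. The score of $O_t$ is
$$
\sum_{u\le t}1\{\tau>u\}\,\nabla\log P_\alpha(M_u\mid M_{<u})
$$
plus one of the gradients just bounded. The summands are martingale differences, since the event $\tau>u$ is determined by $(\alpha,U,M_{<u})$.

The logarithmic Sobolev inequality bounds mutual information by $C/d$ times the average Fisher information; see Aras et al. (2019) for this device. With Lemma 1(i), it yields
$$
I_t\le d^{1/4}+Cd\varepsilon^2\sum_{u\le t}E(W_uH_u). \tag{A.10}
$$

*Step 2: a recursion.* If $H_u>e^2\bar H$, then $W_u\le e^{-\lambda}$. Therefore
$$
W_uH_u\le e^2W_{u-1}\min(H_u,\bar H)+Ce^{-\lambda}.
$$
Consider the following function of $(\alpha,O_{u-1})$:
$$
\Upsilon=1\{\tau>u-1\}\big\{C_1^{-1}d^{k/2}\min(H_u,\bar H)-K_0\big\}.
$$
It is at most $\sqrt d$. By (A.9), for each value of $O_{u-1}$ we have $\mu(\Upsilon>K)\le e^{-K}$ for all $K\ge1$. Hence $\int e^{\Upsilon/2}d\mu\le e$.

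The Donsker–Varadhan inequality gives $E\Upsilon\le2(I_{u-1}+1)$. It follows that $E(W_uH_u)\le Cd^{-k/2}(K_0+I_{u-1})$. Substituting in (A.10) and applying the discrete Grönwall inequality, we obtain
$$
K_0+I_s\le(K_0+d^{1/4})\exp(Cxd^{1-k/2}). \tag{A.11}
$$

*Step 3: conclusion.* Define a set, determined by $O_s$, by
$$
A=\begin{cases}\{\beta:H_\tau(\beta)>\bar H\},&\tau\le s,\\ \{\beta:|\hat\alpha^\top\beta|\ge2d^{-1/4}\},&\tau>s.\end{cases}
$$
By (A.9) and the spherical cap bound, $\mu(A)\le e^{-\sqrt d}$. Fano's inequality gives $P(\alpha\in A)\le(I_s+\log2)/\sqrt d$.

When $H_t(\alpha)\le\bar H$, the probability of stopping at time $t$ is at most $\phi_t\le e^{-\lambda}$. Hence $P(\tau\le s,\alpha\notin A)\le se^{-\lambda}=o(1)$. If $\tau>s$ and $\alpha\notin A$, then $\omega^2\le4/\sqrt d$. Thus $\mathcal A\le o(1)+I_s/\sqrt d$, and (A.11) proves (iv). ∎

## References

Aras, E., K.-Y. Lee, A. Pananjady, and T. A. Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. In *IEEE International Symposium on Information Theory*.

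Auddy, A., X. Peng, and S. Paul (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Bakry, D., I. Gentil, and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Barbier, J., F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences 116*, 5451–5460.

Barnes, L. P., W.-N. Chen, and A. Özgür (2020). Fisher information under local differential privacy. arXiv:2005.10783.

Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC 2016*.

Bun, M. and T. Steinke (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC 2016*.

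Cai, T. T., A. Chakraborty, and L. Vuursteen (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

Chakrabarti, A. and O. Regev (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing 41*, 1299–1317.

Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. In *COLT 2024*. arXiv:2403.05529.

Ding, J., Y. Hua, L. Slot, and D. Steurer (2025). Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv preprint.

Dudeja, R. and D. Hsu (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *The Annals of Statistics 52*. arXiv:2204.07526.

Dwork, C., K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor (2006). Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT 2006*.

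Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX–RANDOM 2009*.

Joshi, N., H. Koubbi, T. Misiakiewicz, and N. Srebro (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.

Kasiviswanathan, S. P., H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith (2011). What can we learn privately? *SIAM Journal on Computing 40*, 793–826.

McGregor, A., I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan (2010). The limits of two-party differential privacy. In *FOCS 2010*.

McSherry, F. and K. Talwar (2007). Mechanism design via differential privacy. In *FOCS 2007*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Perry, A., A. S. Wein, and A. S. Bandeira (2020). Statistical limits of spiked tensor models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 56*, 230–264.

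Rajaraman, N., Y. Han, J. Jiao, and K. Ramchandran (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *The Annals of Statistics 52*. arXiv:2302.06025.

Shang, Z. and G. Cheng (2017). Computational limits of a distributed algorithm for smoothing spline. *Journal of Machine Learning Research 18*. arXiv:1512.09226.

Simchowitz, M., A. El Alaoui, and B. Recht (2017). On the gap between strict-saddles and true convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, L., F. Zhang, and H. Liang (in press). Distributed learning of single-index model with differential privacy and massive data. *Statistica Sinica*. doi:10.5705/ss.202025.0406.
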